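# The Price of Verifier Errors in Evidence-Containment Prediction on Every Candidate Family

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Evidence-Containment Prediction (OECP), a learner forecasts whether each candidate span contains hidden evidence, and no candidate is verified twice. For a single target, Liu and Ding (2026) found the regret of the hardest candidate family. They also showed that, with an exact verifier, the regret of a given family is governed by its Littlestone dimension $D$. We ask what verifier errors cost on a given family, and determine the minimax squared-loss regret up to universal constants for every family, horizon $T$, and error budget $E$. The rate is $\min\{T,D+W\}$, where the *ladder rank* $W$ measures how often many alternative locations can each be confirmed by candidates of their own. It can exceed $D$ by an unbounded factor. One deterministic polynomial-time learner attains the rate without knowing $T$ or $E$. The proof rests on a structure theorem: however the candidates overlap, their single-target labelings are covered by $2^{O(D)}$ trees of height at most $D$.

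## 1 Introduction

An evidence-verification system fixes its candidates before it starts checking them. They may be disjoint sentences, sliding windows, or nested sections. Liu and Ding (2026) model the resulting prediction problem as OECP. With one target, exponential weights has regret logarithmic in the number of candidate endpoints, and some families require this much.

Other families are far easier. If the verifier never errs, the optimal loss has the order of the family's Littlestone dimension $D$. For disjoint sentences, Liu and Ding observe that regret stays bounded even under arbitrary outcomes. This raises a question: **on which families do verifier errors make prediction harder, and by how much?**

We answer it for all families. Errors add to the regret when the target has many possible locations and each location has several candidates that confirm it. With $2^{2^L}$ locations, a learner cannot afford to believe any one of them until it has seen about $L$ confirmations. This cost can recur inside the confirmed location. Up to constants, it is the only additional obstruction.

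**Contributions.**

- **A rate for every family.** The minimax regret is $\Theta(\min\{T,D+W\})$ for an explicit combinatorial rank $W$, at every horizon and error budget (Theorem 1).
- **A structure theorem.** Arbitrarily overlapping spans reduce to $2^{O(D)}$ shallow hierarchies (Theorem 2).
- **An efficient learner.** One polynomial-time algorithm is optimal up to a constant on every family. The minimax value can also be approximated within a constant factor in polynomial time (Theorem 3).

## 2 Related Work

**Evidence containment.** The model is that of Liu and Ding (2026). For arbitrary outcomes they prove regret at most $2\ln|\mathcal H|$, where $\mathcal H$ is the class of single-target labelings, with a matching lower bound on one family of each scale. Their family-specific theorem covers exact verification only. We extend that characterization to arbitrary outcomes and make it efficient. Daga and Ramu (2026) compute exact Littlestone dimensions for intervals queried at points, a different query model.

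**Online learning with label errors.** Littlestone (1988) characterized the realizable mistake bound. For zero-one loss with $E$ errors, Filmus et al. (2023) show that the optimal regret is $\Theta(D+\sqrt{DE})$, so $D$ determines the rate. For squared loss, exponential weights over the experts of Ben-David et al. (2009) gives $O(D\log(eT/D))$. Neu and Zhivotovskiy (2020) use the same route for abstention, and Rakhlin and Sridharan (2014) give general bounds through sequential complexities. To our knowledge, no earlier result determines the squared-loss rate of each span family.

**Ranks and unequal regret guarantees.** Our ladder systems are variants of the star sets of Hanneke and Yang (2015), with several witnesses per alternative. Their recursive use follows Littlestone dimension and decision-tree rank (Ehrenfeucht and Haussler, 1989). Our learner competes with specialists (Freund et al., 1997) while losing almost nothing to a default, a goal studied by Even-Dar et al. (2008). Kapralov and Panigrahy (2011) pursue that goal by betting an increasing function of an expert's lead. We use this device with a function suited to squared loss.

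## 3 OECP with Errors: Formulation and Theory

### 3.1 Sequential Prediction with an Error Budget

A span is a nonempty interval of tokens. Let $\mathcal C$ be a finite family of spans, not all equal to the whole document. We allow several copies of a span, which models a limited number of re-verifications.

> **Protocol 1: fixed-target OECP with errors**
>
> **Labelings.** A target span $g$ induces $h_g(s)=\mathbf 1\{g\subseteq s\}$ on $\mathcal C$. These labelings form the class $\mathcal H$.
>
> **Rounds.** The learner knows $\mathcal C$. In each of $T\le|\mathcal C|$ rounds, an adversary selects an unused member $s_t$, the learner predicts $p_t\in[0,1]$, and the adversary reveals $y_t\in[0,1]$.
>
> **Budget.** Some $h\in\mathcal H$ has $\operatorname{err}(h):=\sum_t|h(s_t)-y_t|\le E$, where $0\le E\le T$.

Let $V_{T,E}$ be the minimax expected value of the regret
$$\sum_{t=1}^T(p_t-y_t)^2-\min_{h\in\mathcal H}\sum_{t=1}^T(h(s_t)-y_t)^2 .$$
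The cases $E=0$ and $E=T$ are the realizable and agnostic games of Liu and Ding. Write $D=\operatorname{Ldim}(\mathcal H)$ for the largest depth of a complete binary query tree all of whose branches are realized in $\mathcal H$.

### 3.2 What Do Errors Cost on a Given Family?

Put $Q_L=2^{2^L}$. An **$L$-ladder system** in a class $H\subseteq\mathcal H$ consists of nonempty subclasses $H_1,\dots,H_{Q_L}\subseteq H$ and $L$-element sets $S_1,\dots,S_{Q_L}\subseteq\mathcal C$, called ladders. Every $h\in H_i$ must equal $1$ on $S_i$ and $0$ on all the other ladders.

For an integer cap $\lambda\ge0$, the **ladder rank** is
$$W_\lambda(H)=\max\Big\{L+\min_i W_\lambda(H_i)\Big\},$$
where the maximum is over $1\le L\le\lambda$ and all $L$-ladder systems in $H$. It is $0$ if there is no such system. The recursion terminates because each $H_i$ is a proper subclass. Write $W_\lambda=W_\lambda(\mathcal H)$.

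The error budget sets the cap. Let $\lambda^*$ be the least $\lambda\ge 0$ with $E<DQ_{\lambda+1}$. Thus $\lambda^*=\lfloor\log_2\log_2(E/D)\rfloor$ if $E\ge4D$, and $\lambda^*=0$ otherwise.

> **Main result: the rate of every family**
>
> **Theorem 1.** For every $\mathcal C$, every $1\le T\le|\mathcal C|$, and every $0\le E\le T$,
> $$\tfrac1{15}\min\{T,\;D+W_{\lambda^*}\}\;\le\;V_{T,E}\;\le\;\min\{T,\;29D+5W_{\lambda^*}\}.$$
> A deterministic polynomial-time learner that is given only $\mathcal C$ attains the upper bound.

*Intuition.* Compared with predicting zero, a forecast $p$ loses $p^2$ on a negative and gains about $2p$ on a positive. An allowance $\varepsilon$ therefore supports a forecast near $\sqrt\varepsilon$, and one positive raises the allowance to about $\sqrt\varepsilon$. If $Q_L$ locations share one unit of allowance, confidence takes about $L$ positives to build.

**Takeaway.** Errors change the order of the regret exactly when the ladder rank is large compared with the Littlestone dimension.

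### 3.3 What Structure Do Overlapping Spans Have?

A **hierarchy** is a rooted tree whose nodes $v$ carry pairwise disjoint, possibly empty *bundles* $B_v\subseteq\mathcal C$. Each leaf represents the labeling that equals $1$ exactly on the bundles along its path from the root.

Two computable quantities control the reduction to hierarchies. The *split rank* of a span $J$ is
$$\rho(J)=\max\big\{1+\min(\rho(I),\rho(I'))\big\},$$
taken over spans $I,I'\subseteq J$ such that some candidate contains $I$ and is disjoint from $I'$. It is $0$ if there is no such pair. Write $\rho$ for the split rank of the document.

The *local scale* $m_{\rm loc}$ is the largest number of distinct left endpoints, or of distinct right endpoints, among the candidates through one token. Set
$$\widehat D=\max\{\rho,\lfloor\log_2m_{\rm loc}\rfloor\}.$$

> **Theorem 2 (Hierarchy cover).** We have $1\le\widehat D\le D$. In polynomial time one can construct at most $18\cdot28^{\widehat D}$ hierarchies, each of height at most $\rho$, whose leaves together represent exactly $\mathcal H$.

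**Takeaway.** Exponential weights can select among these hierarchies at cost $O(D)$. Beyond that cost, crossing spans are no harder than trees.

### 3.4 How Large Can the Price Be?

**Corollary 1 (Price of errors).** Every family satisfies $V_{T,E}\le(116+20\lambda^*)V_{T,0}$. For every $L\ge1$ there are a horizon $T$ and two families, without repeated spans, such that both have $D=\Theta(L)$ and $V_{T,0}=\Theta(L)$, but $V_{T,T}=\Theta(L^2)$ for the first and $V_{T,T}=\Theta(L)$ for the second. The first has $\lambda^*=L$ at $E=T$.

**Corollary 2 (Price of re-verification).** For $n\ge2$ disjoint spans, each verifiable $r$ times,
$$V_{T,E}=\Theta\big(1+\min\{r,\ \lambda^*,\ \log_2\log_2 n\}\big).$$

**Takeaway.** The orders of $D$, $T$, and $E$ do not determine the rate. The bounded regret of disjoint sentences depends on limiting re-verification.

## 4 The Gated Hierarchy Learner

On each hierarchy, the learner predicts zero on bundles that are too small to be worth learning. It protects each remaining subtree by a gate, which passes more of that subtree's forecast as its record improves.

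**Anchors.** Fix a hierarchy and a cap $\lambda$. For $v$ below $u$, let $\beta(u,v)$ count the candidates in the bundles on the path from $u$ to $v$, excluding $B_u$. Working upward, define $w(u)=w_\lambda(u)$ as the largest of:

- $0$ and the values $w(v)$ of the children of $u$;
- $L+\min_iw(v_i)$, where $1\le L\le\lambda$, the nodes $v_1,\dots,v_{Q_L}$ lie in the subtrees of different children of $u$, and every $\beta(u,v_i)\ge L$.

The root is an *anchor*. Working downward, a node $v$ whose nearest anchor strictly above it is $u$ becomes an anchor if
$$\beta(u,v)>w(u)-w(v).$$
We then call $v$ a *successor* of $u$, of *type*
$$\tau(v)=\operatorname{dist}(u,v)+w(u)-w(v)\ge1 .$$
The *region* $X_v$ is the union of the bundles in the subtree of $v$. Successors of the same anchor have disjoint regions.

**Gates.** A gate with parameter $b\ge1$ receives forecasts $a_t\in[0,1]$ and outputs
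$$p_t=\varphi(G_{t-1}+1)\,a_t,\qquad \varphi(x)=2^{-b\,2^{-x/2}},\qquad G_t=\sum_{i\le t}\big[y_i^2-(a_i-y_i)^2\big].$$

**Proposition 1 (Gate guarantee).** On every sequence, the gate has regret at most $2^{2-b}$ to the constant forecast $0$, and at most $2\log_2b+3$ to the forecasts $a_t$.

*Proof.* The function $\varphi$ increases from $0$ to $1$ and satisfies $\varphi(x-2)=\varphi(x)^2$. Let $\theta=\varphi(G_{t-1}+1)$ and $\delta=G_t-G_{t-1}=2a_ty_t-a_t^2\in[-1,1]$. Between $G_{t-1}$ and $G_t$ we have $\theta^2\le\varphi\le\theta$. Hence
$$\int_{G_{t-1}}^{G_t}\varphi\;\le\;\max\{\theta\delta,\theta^2\delta\}\;\le\;2\theta a_ty_t-\theta^2a_t^2\;=\;y_t^2-(p_t-y_t)^2 .$$
Summing, the regret to $0$ is at most
$$-\int_0^{G_T}\varphi\le\int_{-\infty}^0\varphi\le2\sum_{j\ge0}2^{-b2^j}\le2^{2-b}.$$
The regret to $a_t$ is at most
$$\int_0^{G_T}(1-\varphi)\le\int_0^\infty\min\{1,b2^{-x/2}\}\,dx\le2\log_2b+3.\qquad\square$$

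> **Algorithm 1: gated hierarchy learner**
>
> 1. Construct the $K$ hierarchies of Theorem 2. Consider the cap $0$ and all caps $\lambda\ge1$ with $Q_\lambda\le|\mathcal C|$.
> 2. For each hierarchy and cap, give every anchor $u$ a forecaster $F_u$, run on all rounds in $X_u$. It predicts $1$ on $B_u$, uses the output of $v$'s gate on the region of each successor $v$, and predicts $0$ elsewhere.
> 3. The gate of $v$ starts closed and outputs $0$. It opens after the round in which the outcomes on $X_v$ first sum to at least $1$. If $v$ is the $n$-th successor of $u$ of type $\tau$ to open, its gate starts with $G=0$, input $F_v$, and $b=\tau+2+\log_2(n(n+1))$.
> 4. Extend each root forecaster by $0$ outside its region. Combine these forecasters by exponential weights with rate $1/2$ and prior proportional to $2^{-\lambda-1}/K$.

Let $\widehat W_\lambda$ be the largest root value of $w_\lambda$ among the hierarchies.

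**Theorem 3 (Constructive guarantee).** We have $\widehat W_\lambda\le W_\lambda$. For every $\lambda\ge0$, every $h\in\mathcal H$, and every distinct-query sequence, Algorithm 1 has regret to $h$ at most
$$28\widehat D+5\widehat W_\lambda+\operatorname{err}(h)/Q_{\lambda+1}.$$
With $\lambda$ ranging over the caps of step 1, the number
$$\widehat V=\min\Big\{T,\ \widehat D+\min_\lambda\big(\widehat W_\lambda+E/Q_{\lambda+1}\big)\Big\}$$
satisfies $\widehat V/30\le V_{T,E}\le28\widehat V$. Running the algorithm and computing $\widehat V$ take polynomially many operations in $|\mathcal C|$, counting exponentials and logarithms at unit cost.

## 5 Conclusion

For a single target, the difficulty of a candidate family has two parts. Littlestone dimension measures the cost of locating the target, and ladder rank measures the cost of doubting the verifier. Their sum gives the minimax regret up to constants. Because spans reduce to a small collection of hierarchies, this rate is attainable in polynomial time on every family.

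## Limitations

The characterization covers one target and a candidate family known in advance. We do not settle the corresponding question for several targets. The constants are not optimized, and the separations grow very slowly, so we claim no numerical gain at benchmark sizes. The learner does not choose which candidate to verify.

## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $D$ | Single-target labelings and their Littlestone dimension |
| $Q_L=2^{2^L}$ | Number of ladders in an $L$-ladder system |
| $W_\lambda$, $\lambda^*$ | Ladder rank; cap set by the error budget |
| $\rho$, $m_{\rm loc}$ | Split rank; local scale |
| $\widehat D$, $\widehat W_\lambda$ | Computable lower bounds on $D$ and $W_\lambda$ |
| $B_v$, $X_v$ | Bundle and region of a node |
| $\beta(u,v)$, $w(v)$, $\tau(v)$ | Candidates along a path; rank of a node; type of an anchor |

## B Complete Proofs

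| Main claim | Proof | Key ingredients |
|---|---|---|
| Theorem 2 | B.1 | Greedy blocks; seven colors |
| Theorem 3; upper bound | B.2, B.3, B.5 | Few successors of each type; gates |
| Lower bound | B.4 | Random ladders |
| Corollaries 1 and 2 | B.5 | Explicit families |

**Proof architecture.** We import three facts.

- **(F1)** For squared loss on $[0,1]$, exponential weights with rate $1/2$ has regret at most $2\ln(1/\pi)$ to an expert of prior mass $\pi$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).
- **(F2)** The optimal deterministic mistake bound on realizable sequences equals $D$. Halving makes at most $\log_2 n$ mistakes on a class of $n$ labelings (Littlestone, 1988).
- **(F3)** $\frac14\min\{T,D\}\le V_{T,0}\le D$ (Liu and Ding, 2026, Appendix B.2). The lower bound labels a shattered tree by fair coins, and the upper bound is (F2). Both arguments apply unchanged when spans have copies.

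### B.1 The hierarchy cover

Merging the tokens between consecutive candidate endpoints leaves $\mathcal H$ unchanged. We may therefore assume that the document has at most $2|\mathcal C|+1$ tokens. All split ranks can then be computed by dynamic programming in polynomial time.

**Lemma B.1.** We have $1\le\widehat D\le D$. The targets containing a given token induce at most $m_{\rm loc}^2$ nonzero labelings.

*Proof.* Some candidate contains one token and misses another, so $\rho\ge1$. If $s$ contains $I$ and misses $I'$, then $s$ is positive for every target inside $I$ and negative for every target inside $I'$. By induction, the targets inside $J$ shatter a tree of depth $\rho(J)$. Hence $\rho\le D$.

Suppose $s_1,\dots,s_n$ contain the token $z$ and have left endpoints $l_1<\dots<l_n$. The target $[l_i,z+1)$ lies in $s_j$ exactly when $j\le i$. Binary search over $i$ gives a shattered tree of depth $\lfloor\log_2n\rfloor$. Right endpoints are symmetric, so $\widehat D\le D$.

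Finally, a target through $z$ with a nonzero labeling has the same labeling as the intersection of all candidates containing it. That intersection is specified by one left and one right endpoint of candidates through $z$. $\square$

Put $A=2m_{\rm loc}^2+1$, $f(0)=1$, and $f(k)=7(f(k-1)+A)$.

**Lemma B.2.** If $\rho(J)\le k$, then $\{h_g:g\subseteq J\}$ is represented exactly by at most $f(k)$ hierarchies of height at most $k$.

*Proof.* If $k=0$, each candidate contains $J$ or misses it. There is only one labeling, which a single node represents. Now let $k\ge1$.

**Step 1. Blocks.** Cut $J$ from left to right into blocks $M_1,\dots,M_n$, each as long as possible subject to having split rank at most $k-1$. This is possible because single tokens have rank $0$. By maximality, $\rho(M_i\cup M_{i+1})\ge k$ for every $i<n$.

Call the first two and last two blocks *outer*, and the others *inner*. A candidate that meets four blocks contains two consecutive blocks. It must then meet both $M_1\cup M_2$ and $M_{n-1}\cup M_n$, since otherwise $\rho(J)\ge k+1$. It therefore contains every inner block.

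**Step 2. Colors and homes.** Give each outer block its own color. Color the inner blocks by their index modulo $3$, using three further colors. Assign each target $g\subseteq J$ a *home* block that it meets, choosing an outer block whenever possible. A target with an inner home lies within the union of the inner blocks.

A candidate that meets two blocks of one color meets at least four blocks. Step 1 now gives:

$(*)$ A candidate containing two targets with different homes of the same color contains every target whose home has that color.

**Step 3. One home.** By induction, the targets inside $M_i$ are represented by at most $f(k-1)$ hierarchies of height at most $k-1$. Every other target with home $M_i$ contains the first or last token of $M_i$. By Lemma B.1 these targets induce at most $A$ labelings, and we represent each by a single node. This gives a list of at most $f(k-1)+A$ hierarchies for each home.

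**Step 4. Merging.** For each color and list position, attach the hierarchies of that color and position, if there are any, under a new root. A candidate occurring in two of them is positive at a leaf of each. By $(*)$ it is positive at all leaves of the merged tree. Delete it from its old bundles and put it in the root's bundle.

The bundles are now disjoint, and no leaf labeling has changed. There are at most $f(k)$ merged trees, each of height at most $k$. $\square$

**Proof of Theorem 2.** Since $A\le3m_{\rm loc}^2$ and $m_{\rm loc}<2^{\widehat D+1}$,
$$f(\rho)\le7^\rho(1+7A/6)\le4.5\cdot7^\rho m_{\rm loc}^2\le18\cdot28^{\widehat D}.$$
The blocks at each recursion depth are disjoint, and each creates at most $A+1$ leaves. The construction thus has polynomial total size and takes polynomial time. $\square$

### B.2 Counting anchors

Fix one of these hierarchies and a cap $\lambda$. Let $w_0$ be the root value of $w$.

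**Lemma B.3.**

(a) $w_0\le W_\lambda$.

(b) On each root-to-leaf path, the bundles of non-anchors contain at most $w_0$ candidates, and the types of the non-root anchors sum to at most $\rho+w_0$.

(c) For $1\le\tau\le\lambda$, every anchor has at most $Q_{\tau+1}$ successors of type $\tau$.

*Proof.* (a) Let $H_v$ consist of the leaf labelings in the subtree of $v$. Given $v_1,\dots,v_{Q_L}$ as in the definition of $w(u)$, choose $S_i$ from the candidates counted by $\beta(u,v_i)$. These sets and the classes $H_{v_i}$ form an $L$-ladder system in $H_u$. Ladder rank is monotone under inclusion, so induction gives $w(u)\le W_\lambda(H_u)\le W_\lambda$.

(b) A maximal run of non-anchors that follows the anchor $u$ and ends at $x$ carries $\beta(u,x)\le w(u)-w(x)$ candidates. Since $w$ is nonnegative and never increases downward, these quantities sum to at most $w_0$. The sum of the types telescopes.

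(c) Fix an anchor $u$ and a distance $1\le i\le\tau$. Let $Z$ be the set of its successors of type $\tau$ at distance $i$. All have rank $c=w(u)-\tau+i$.

Let $x$ lie on the path from $u$ to some $v\in Z$, with $x\ne v$. Either $x=u$ or $x$ is not an anchor, so $\beta(u,x)\le w(u)-w(x)$. Also $\beta(u,v)>w(u)-c$. Subtracting gives
$$\beta(x,v)\ge L:=w(x)-c+1,\qquad 1\le L\le\tau-i+1\le\lambda .$$
If $Q_L$ children of $x$ led to members of $Z$, then $w(x)\ge L+c>w(x)$, which is impossible.

The paths from $u$ to $Z$ therefore branch at most $Q_{\tau-i+1}$ ways at each of $i$ steps. Since $i\le2^{i-1}$, we obtain $|Z|\le Q_{\tau-i+1}^{\,i}\le Q_\tau$. Summing over $i$ gives at most $\tau Q_\tau\le Q_{\tau+1}$ successors. $\square$

### B.3 The upper bound

**Lemma B.4.** For every leaf labeling $h$, the root forecaster has regret to $h$ at most
$$3w_0+14\rho+\operatorname{err}(h)/Q_{\lambda+1}.$$

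*Proof.* Let $u_0,\dots,u_r$ be the anchors on the path to this leaf, so $r\le\rho$. Outside $X_{u_0}$, both the forecaster and $h$ equal $0$. Let $R_j$ be the regret of $F_{u_j}$ to $h$ on the rounds in $X_{u_j}$. The bundle $B_{u_j}$ contributes nothing to $R_j$. There are three other contributions.

**Step 1. Bundles of non-anchors.** On the part of $X_{u_j}$ outside $B_{u_j}$ and the successor regions, $F_{u_j}$ predicts $0$. It differs from $h$ only on non-anchor bundles along the path. Each such candidate is queried at most once and costs at most $1$. By Lemma B.3(b), the total over all $j$ is at most $w_0$. Distinctness enters the upper bound only here.

**Step 2. Successors off the path.** On their regions $h=0$. Closed gates cost nothing. By Proposition 1, the open gates of $u_j$'s off-path successors cost at most
$$\sum_{\tau\ge1}\sum_{n\ge1}\frac{2^{-\tau}}{n(n+1)}=1 .$$
At most $\rho$ anchors on the path have successors, so the total is at most $\rho$.

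Let $E_j$ be the sum of the outcomes on the regions of $u_j$'s off-path successors, and put $\xi_j=E_j/Q_{\lambda+1}$. These regions are disjoint for different $j$. Hence $\sum_j\xi_j\le\operatorname{err}(h)/Q_{\lambda+1}$.

**Step 3. The successor on the path.** Let $j<r$ and $\tau=\tau(u_{j+1})$. While the gate of $u_{j+1}$ is closed, its loss is $\sum y_t^2\le\sum y_t<2$. If it opens, Proposition 1 bounds its whole contribution by $R_{j+1}+5+2\log_2b$.

Suppose it is the $n$-th of its type to open. If $\tau\le\lambda$, then $n\le Q_{\tau+1}$ by Lemma B.3(c). If $\tau>\lambda$, we use $n\le1+E_j$, which holds because each earlier opening required outcomes summing to at least $1$ off the path. In both cases $n\le(1+\xi_j)Q_{\tau+1}$. Consequently,
$$b\le\tau+3+2\log_2n\le6\cdot2^\tau+3\xi_j\le6\cdot2^\tau(1+\xi_j/4).$$
It follows that $2\log_2b\le2\tau+6+\xi_j$. Whether or not the gate opens, its contribution is at most $R_{j+1}+2\tau+11+\xi_j$.

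**Step 4. Summation.** Unrolling the recursion and applying Lemma B.3(b),
$$R_0\le w_0+\rho+2(\rho+w_0)+11\rho+\operatorname{err}(h)/Q_{\lambda+1}.\qquad\square$$

**Proof of the regret bound in Theorem 3.** Lemma B.3(a) gives $\widehat W_\lambda\le W_\lambda$. Choose a hierarchy representing $h$, and let $\mu\le\lambda$ be least such that $w_\mu=w_\lambda$ at all its nodes. The caps $\mu$ and $\lambda$ define the same forecaster.

If $\mu\ge1$, then $w_\mu\ne w_{\mu-1}$, so the choice $L=\mu$ is available at some node. Hence $Q_\mu\le|\mathcal C|$ and $\mu\le\widehat W_\lambda$. In every case Algorithm 1 includes this forecaster. By (F1), the cost of aggregation is at most
$$2\ln(2^{\mu+1}K)\le2\ln36+2\widehat D\ln28+2\widehat W_\lambda\ln2\le14\widehat D+2\widehat W_\lambda .$$
Adding Lemma B.4 proves the bound.

To compute $w(u)$ for a given $L$, find the best eligible node in each child's subtree and take the $Q_L$-th largest value, if it exists. Each round updates at most one root-to-node path for each hierarchy and cap. The running time is therefore polynomial. $\square$

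**Proof of the upper bound in Theorem 1.** Let $h$ minimize $\operatorname{err}$. It also minimizes squared loss, because $|c-y|-(c-y)^2=y(1-y)$ for $c\in\{0,1\}$. Apply the preceding bound with $\lambda=\lambda^*$, and use $E<DQ_{\lambda^*+1}$ and $\widehat D\le D$. The regret is also at most $T$. $\square$

### B.4 The lower bound

**Lemma B.5 (One phase).** Suppose $H$ has an $L$-ladder system. There is a randomized procedure, independent of the predictions, that queries at most $Q_L$ distinct members of the ladders and then selects one subclass $H_I$. It satisfies $\operatorname{Ldim}(H_I)<\operatorname{Ldim}(H)$. On these rounds, every learner has expected regret at least $L-2.4$ to the labels shared by the members of $H_I$.

*Proof.* Any two of the subclasses are separated by a candidate, so at most one has the Littlestone dimension of $H$. Discard that one, if it exists, and renumber the rest. Put
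$$\ell=L-1,\qquad q_j=2^{1-2^j},\qquad \pi=\prod_{j=1}^{\ell}q_j=\frac{2^{L+1}}{Q_L},\qquad n=\frac{\ell}{\pi}.$$
Then $n$ is an integer, $n\le Q_L/8$, and $n\ell\le Q_L$. In particular, at least $n+1$ subclasses remain.

Visit $S_1,\dots,S_n$ in order. On a visit, query up to $\ell$ members of the ladder, drawing independent Bernoulli outcomes with means $q_\ell,q_{\ell-1},\dots,q_1$. Leave the ladder at the first $0$. If all $\ell$ outcomes are $1$, stop and let $I$ be its index. If no visit succeeds, let $I=n+1$.

In a round with mean $q$, every forecast satisfies
$$\mathbb E[(p-y)^2-y]=p^2-2pq\ge-q^2 .$$
The expected sum of squared means during one visit is
$$\sum_{j=1}^{\ell}q_j^2\prod_{i=j+1}^{\ell}q_i=\pi\sum_{j=1}^{\ell}\frac{q_j}{q_1\cdots q_{j-1}}=\pi\sum_{j=1}^{\ell}2^{-j}\le\pi .$$
The expected number of visits is at most $1/\pi$. The learner's expected loss is thus at least $\mathbb E\sum_ty_t-1$.

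Every member of $H_I$ has loss $\sum_ty_t-\ell$ if a visit succeeds, and loss $\sum_ty_t$ otherwise. The probability that none succeeds is at most $e^{-\ell}$. The expected regret is therefore at least
$$\ell(1-e^{-\ell})-1\ge L-2-1/e\ge L-2.4.\qquad\square$$

**Proof of the lower bound in Theorem 1.** By (F3), $V_{T,E}\ge\frac14\min\{T,D\}$. This settles the case $\lambda^*=0$. Otherwise $DQ_{\lambda^*}\le E\le T$, and in particular $D\le4V_{T,E}$.

Start from $H=\mathcal H$. While $W_{\lambda^*}(H)>0$, apply Lemma B.5 to a system attaining this rank and replace $H$ by $H_I$. The Littlestone dimension drops each time, so there are at most $D$ phases. A phase with parameter $L$ lowers the ladder rank by at most $L$. The parameters therefore sum to at least $W_{\lambda^*}$ on every run.

The queries are distinct. Candidates from earlier phases have constant labels on the current class, whereas the members of its ladders do not.

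The phases take at most $DQ_{\lambda^*}\le E$ rounds. Choose $h$ in the final class and fill the remaining rounds with unused candidates labeled by $h$. Then $\operatorname{err}(h)\le E$, and the extra rounds cannot reduce the regret to $h$. Since $h$ belongs to every selected subclass, summing conditional expectations over the phases gives
$$V_{T,E}\ge W_{\lambda^*}-2.4D .$$
Hence $D+W_{\lambda^*}\le V_{T,E}+3.4D\le15V_{T,E}$. $\square$

### B.5 Consequences

**Proof of the approximation in Theorem 3.** The regret bound gives $V_{T,E}\le28\widehat V$. The cap $\lambda^*$ is among those of step 1, because it is $0$ or satisfies $Q_{\lambda^*}\le E\le|\mathcal C|$. Therefore
$$\widehat V\le\min\{T,2D+W_{\lambda^*}\}\le30V_{T,E}.\qquad\square$$

**Proof of Corollary 1.** Every ladder system has a subclass of smaller Littlestone dimension, so $W_\lambda\le\lambda D$ by induction. Theorem 1 and (F3) give the general inequality.

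For the first family, take a complete tree of height $L$ with $2LQ_L$ children per internal node. Represent each non-root node by $L$ strictly nested spans. Place siblings disjointly inside their parent's innermost span, or inside the document if the parent is the root. At each internal node, the targets inside the children's innermost spans give an $L$-ladder system. Thus $W_L\ge L^2$ and $D\ge L$.

To bound $D$ from above, keep a current node, initially the root, and predict $1$ exactly on its spans and those of its ancestors. A false negative occurs at a strict descendant, which becomes the current node. This happens at most $L$ times. A false positive occurs on a span of the current node. It shows that the target lies in no child and leaves at most $L$ labelings, on which we run halving. By (F2),
$$D\le L+1+\log_2L\le2L .$$
Take $T=E=DQ_L\le|\mathcal C|$. Then $\lambda^*=L$ and $L^2\le W_L\le2L^2$. Theorem 1 gives $V_{T,T}=\Theta(L^2)$, while $V_{T,0}=\Theta(L)$.

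For the second family, use the same tree with one span per non-root node. It still has at least $T$ candidates and shatters a tree of depth $L$. Each target lies in at most $L$ candidates, so predicting $0$ has regret at most $L$. By (F3), its dimension and both minimax values are $\Theta(L)$. $\square$

**Proof of Corollary 2.** One correct positive label determines the labeling, so $D=1$. In a ladder system, each ladder consists of copies of its own span, and each subclass is a single labeling. An $L$-ladder system therefore exists exactly when $L\le r$ and $Q_L\le n$. This gives
$$W_\lambda=\min\{r,\lambda,\lfloor\log_2\log_2n\rfloor\}.$$
Since $1+\lambda^*\le T$, Theorem 1 gives the stated rate. $\square$
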